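# On the limits of tractability for integration over balls and approximation by radial basis function networks in arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $q\ge 3$ be an integer, $\|\cdot\|$ a norm on $\mathbb R^q$, and $\mu$ a probability measure. We ask how accurately $n$ points can reproduce the $\mu$-measure of all balls of the norm, when centers and radii are unrestricted. For the uniform distribution on a cube and $q\ge5$, we prove that the error is $O(n^{-2/q})$ for every norm, and that for one absolute norm it has exactly this order, even with arbitrary weights. Thus a family with $q+1$ parameters can be as hard as the family of all convex sets in dimension $q-1$, but no family of balls is harder. We find the corresponding exponents for ellipsoids and for measures with heavy tails or unbounded densities, where equal weights turn out to be suboptimal. For radial basis function networks whose activation function has variation $O((\log s)^{-a})$ on $[s,\infty)$, we show that the rate $n^{-1/2}$ holds for all norms in all dimensions if and only if $a\ge1/2$.

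*MSC:* 65D30; 41A25; 11K38; 52A20

*Keywords:* Tractability; Discrepancy; Absolute norms; Entropy with brackets; Radial basis function networks

## 1. Introduction

Many computations in statistics and in the theory of networks replace a probability measure $\mu$ on $\mathbb R^q$ by finitely many points, so that the integrals of all functions in a class $\mathscr F$ are nearly preserved. The best accuracy of a quasi-Monte Carlo rule with $n$ nodes is

$$\mathscr E_n(\mathscr F,\mu):=\inf_{x_1,\dots,x_n\in\mathbb R^q}\ \sup_{f\in\mathscr F}\Big|\int f\,d\mu-\frac1n\sum_{j=1}^nf(x_j)\Big|. \tag{1.1}$$

We write $\mathscr W_n(\mathscr F,\mu)$ for the same quantity when the weights $1/n$ may be replaced by arbitrary real numbers. As in Mhaskar [8], the problem is called *tractable* if $\mathscr E_n$ is at most a polynomial in $q$ times $n^{-s}$, with $s>0$ independent of $q$.

A distinctive feature of [8] is that it allows an arbitrary absolute norm. For measures with some regularity, [8, Theorem 3.1] gives bounds of order $\sqrt{\log n/n}$, with explicit constants, in three cases: boxes of bounded size and position, the "ellipsoids" of any absolute norm with bounded size and position, and all boxes. The fourth combination, that of all ellipsoids or even all balls of an arbitrary norm, is absent. Likewise, the theorem there on radial basis function (RBF) networks assumes that the activation function decays like a power, although its companion for neural networks needs only bounded variation.

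One may suspect that these restrictions are technical. The balls of a norm depend on only $q+1$ parameters, and a very large ball seen through a fixed window might be expected to resemble a half-space or a cone. We show that the restrictions cannot be dropped, and determine what is lost without them.

The known estimates for the uniform distribution lie at two extremes. For copies of a fixed convex body of bounded size, the error is $O(n^{-1/2-1/(2q)}\sqrt{\log n})$ [1]; see [3] for recent lower bounds. For all convex sets and $q\ge4$, the order is $n^{-2/(q+1)}$. Here the lower bound is due to Schmidt [12], and the upper bound was proved by Stute [13] with a logarithmic factor and by Kur, Dagan and Rakhlin [7] without it. The later bounds for shallow networks in [9,10] concern compact spaces.

Naszódi and Taschuk [11] showed that the translates of a convex body in $\mathbb R^3$ may have infinite VC dimension, and Bhusal et al. [2] obtained the same for the balls of a norm. This alone does not slow down integration with respect to a regular measure, since it occurs for a fixed radius, where the covering argument of [8] applies. For unrestricted radii, we know of no earlier upper bound valid for all norms that improves on the one for all convex sets, and of no lower bound exceeding $n^{-1/2}$.

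We first determine the exact order. Seen through a cube, the homothets of a convex body have entropy $O(\delta^{-(q-2)/2})$, which is that of all convex sets in *one dimension less*, and a single absolute norm attains this bound. For $q\ge5$ the resulting error is $n^{-2/q}$, so the problem is intractable. The ellipsoids of a single absolute norm can be as hard as all convex sets.

We then find how much decay an RBF network needs. Logarithmic decay of the activation function already yields a power rate of approximation. For the uniform distribution, decay like $(\log s)^{-a}$ gives the rate $n^{-a-2(1-a)/q}$ whenever this is slower than $n^{-1/2}$. In the worst case no choice of centers and weights does better.

Section 2 fixes the terminology. The results on integration are stated in Section 3, and their applications in Section 4. Section 5 contains all proofs.

## 2. Preparatory concepts

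Unless stated otherwise, $q\ge3$ and $n\ge2$. The letter $c$ denotes positive constants, not always the same. They may depend on $q$ and on the parameters of the measure, and on the convex body only where we say so. We do not track their growth with $q$.

### 2.1. Measures

Let $\lambda_q$ be Lebesgue measure, $Q:=[-1,1]^q$, and $\mu_Q$ the uniform distribution on $Q$. The following notion comes from [8].

**Definition 2.1.** Let $L,M>0$, $\beta\ge0$ and $0<\gamma\le1$. A probability measure $\mu$ is *regular* with parameters $(L,\beta,M,\gamma)$ if, for all $\delta\in(0,1]$ and all Borel sets $A$,

$$\mu(\mathbb R^q\setminus L\delta^{-\beta}Q)\le\delta,\qquad \mu(A)\le(M\lambda_q(A))^\gamma. \tag{2.1}$$

These are the *decay condition* and the *continuity condition*. We put

$$\theta:=\beta q+1/\gamma\ge1. \tag{2.2}$$

**Example 1.** A bounded density with compact support gives $\theta=1$. A compactly supported density in $L^p$, $p>1$, gives $\theta=p/(p-1)$. A density proportional to $(1+|x|^s)^{-1}$, $s>q$, gives $\theta=s/(s-q)$. See [8, Section 2.1].

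### 2.2. Geometrical concepts

We write $|\cdot|$ for the Euclidean norm and $d_H$ for the Hausdorff distance. A *convex body* is a compact convex set with nonempty interior. It is *absolute* if it is invariant under changes of sign of the coordinates. The absolute bodies are precisely the unit balls of the absolute norms. Given a norm, $B(x,r)$ is its closed ball with center $x$ and radius $r$.

For a nonempty compact convex set $A$ and $s\in\mathbb R$, let

$$\varrho_A(x):=\max_{|e|=1}\min_{y\in A}e\cdot(x-y),\qquad A^s:=\{x:\varrho_A(x)\le s\}.$$

Thus $\varrho_A$ is the signed distance to $\partial A$, and $A^0=A$.

### 2.3. Function classes

We identify sets with their characteristic functions. For a convex body $K$, let

$$\begin{aligned}\mathscr F_{q-2}(K)&:=\{y+rK:\ y\in\mathbb R^q,\ r\ge0\},\\ \mathscr F_{q-1}(K)&:=\{y+\operatorname{diag}(r_1,\dots,r_q)K:\ y\in\mathbb R^q,\ r_1,\dots,r_q\ge0\}.\end{aligned}$$

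If $K$ is the unit ball of a norm, these are its balls and its ellipsoids, respectively. The subscript is the exponent that appears in the results. Throughout, $d$ stands for either $q-2$ or $q-1$. By [8, Proposition 2.2], $\mathscr E_n$ does not change when a class is enlarged by all mixtures of its members against signed measures of total variation at most $1$.

A *bracket* is a pair of Borel sets $A^-\subseteq A^+$. It *covers* every set between them, and its *size* is $\mu(A^+\setminus A^-)$. The entropy $H(\mathscr F,\mu,\delta)$ is the logarithm of the least number of brackets of size at most $\delta$ that together cover $\mathscr F$.

## 3. Tractability of integration

Our estimates rest on a geometric theorem.

**Theorem 3.1.** (a) *For every convex body $K$ and $0<\delta\le1$,*

$$H(\mathscr F_d(K),\mu_Q,\delta)\le c\,\delta^{-d/2}. \tag{3.1}$$

(b) *There is an absolute body $K_d\subset\mathbb R^q$ such that $H(\mathscr F_d(K_d),\mu_Q,\delta)\ge c\,\delta^{-d/2}$ for all small $\delta$.*

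For $d=q-1$, part (a) is Bronshtein's bound [4] for all convex sets. The new assertions are (a) for $d=q-2$, and (b). The same two bodies $K_{q-2}$ and $K_{q-1}$ serve in all our lower bounds.

**Theorem 3.2.** (a) *For every convex body $K$ and every regular measure $\mu$,*

$$\mathscr E_n(\mathscr F_d(K),\mu)\le c\begin{cases}n^{-1/2}&\text{if }d\theta<2,\\ n^{-1/2}\log n&\text{if }d\theta=2,\\ n^{-2/(2+d\theta)}&\text{if }d\theta>2.\end{cases} \tag{3.2}$$

(b) *For every $\beta\ge0$ and $\gamma\in(0,1]$ there is a measure $\mu^*$, regular with parameters $(L,\beta,M,\gamma)$ for some $L,M$, such that for all $n$,*

$$\mathscr E_n(\mathscr F_d(K_d),\mu^*)\ge c\,n^{-2/(2+d\theta)}. \tag{3.3}$$

With arbitrary weights the exponent is different.

**Theorem 3.3.** (a) *If $d\ge3$ and $d\theta\ne d+2$, then for every convex body $K$ and every regular measure $\mu$,*

$$\mathscr W_n(\mathscr F_d(K),\mu)\le c\,n^{-2/\max(d+2,\,d\theta)}. \tag{3.4}$$

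(b) *Without these restrictions on $d$ and $\theta$, for all $n$,*

$$\mathscr W_n(\mathscr F_d(K_d),\mu^*)\ge c\,n^{-2/\max(d+2,\,d\theta)},\qquad \mathscr W_n(\mathscr F_d(K_d),\mu_Q)\ge c\,n^{-2/(d+2)}. \tag{3.5}$$

(c) *There is a probability measure $\mu$ on $Q$ with $\inf_n\mathscr W_n(\mathscr F_d(K_d),\mu)>0$.*

Part (c) shows that without the continuity condition the error need not even tend to zero.

**Example 2.** For $q\ge5$ and the measure $\mu_Q$, both $\mathscr E_n$ and $\mathscr W_n$ have exact order $n^{-2/q}$ for the balls of $K_{q-2}$. They have exact order $n^{-2/(q+1)}$ for the ellipsoids of $K_{q-1}$. No other norm gives a larger order. Hence the fourth case of [8, Theorem 3.1] admits no bound $C(q)n^{-s}$ with $s>0$ independent of $q$, however fast $C(q)$ grows.

**Example 3.** If $d\ge3$ and $\theta>1$, equal weights lose a power of $n$. For the balls of $K_4\subset\mathbb R^6$ and the measure $\mu^*$ with $\theta=5/4$, the exact order is $n^{-2/7}$ with equal weights and $n^{-1/3}$ with arbitrary weights.

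We do not claim that (3.2) is sharp when $d\theta\le2$. For balls and $\mu_Q$, our bounds differ by a factor $\log n$ when $q=4$. When $q=3$ they are $n^{-2/3}$ and $n^{-1/2}$.

## 4. Applications

### 4.1. Radial basis function networks

For $a\ge0$, let $\Phi_a$ consist of the functions $\phi(s)=\sigma([s,\infty))$, where $\sigma$ is a signed measure on $[0,\infty)$ with

$$|\sigma|([s,\infty))\le(\log(e+s))^{-a},\qquad s\ge0. \tag{4.1}$$

Thus $\Phi_0$ consists of the left continuous functions of total variation at most $1$ that vanish at infinity. Given a norm and a probability measure $\mu$, we approximate

$$f_{\phi,\mu}(x):=\int\phi(\|x-y\|)\,d\mu(y)$$

uniformly on $\mathbb R^q$ by networks $\sum_{j=1}^nw_j\phi(\|x-y_j\|)$. In [8, Theorem 4.2] the rate $\sqrt{\log n/n}$ is obtained with a negative power of $s$ on the right of (4.1).

**Theorem 4.1.** *Let $\|\cdot\|$ be any norm, $\mu$ a regular measure, and $a\ge0$. Let $\alpha>1$ satisfy $\alpha\ge(q-2)\theta/2$, and put $\rho:=a+(1-a)/(1+\alpha)$. For every $n$ there are $y_1,\dots,y_n$ such that, for all $\phi\in\Phi_a$,*

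$$\sup_{x\in\mathbb R^q}\Big|f_{\phi,\mu}(x)-\frac1n\sum_{j=1}^n\phi(\|x-y_j\|)\Big|\le c\begin{cases}n^{-\rho}&\text{if }\rho<1/2,\\ n^{-1/2}\log n&\text{if }\rho=1/2,\\ n^{-1/2}&\text{if }\rho>1/2.\end{cases} \tag{4.2}$$

*Here $c$ may also depend on the norm, $a$ and $\alpha$.*

**Theorem 4.2.** *Let $\|\cdot\|$ be the norm with unit ball $K_{q-2}$, and let $a>0$. There are a nonincreasing $\phi\in\Phi_a$ and $c=c(q,a)>0$ such that, for all $n$, all $y_j\in\mathbb R^q$ and all $w_j\in\mathbb R$,*

$$\sup_{x\in\mathbb R^q}\Big|f_{\phi,\mu_Q}(x)-\sum_{j=1}^nw_j\phi(\|x-y_j\|)\Big|\ge c\,n^{-a-2(1-a)/q}. \tag{4.3}$$

The norm, the activation function and the target in Theorem 4.2 do not depend on $n$. For $\mu_Q$ and $q\ge5$ we may take $\alpha=(q-2)/2$. The two theorems then match whenever $0<a<1/2-1/(q-2)$.

If $a\ge1/2$, then $\rho>1/2$, so the rate $n^{-1/2}$ holds for every norm, dimension and regular measure. If $0<a<1/2$, the largest exponent valid in all dimensions is exactly $a$.

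### 4.2. Empirical processes

A class is *$\mu$-Donsker* if the central limit theorem for samples from $\mu$ holds uniformly over it; see [14]. The balls of every norm on $\mathbb R^q$ have finite VC dimension exactly when $q\le2$ [2,11]. For the central limit theorem the threshold is one dimension higher.

**Theorem 4.3.** *Let $q\ge1$. The balls of every norm on $\mathbb R^q$ form a $\mu_Q$-Donsker class if and only if $q\le3$.*

## 5. Proofs

We begin with the upper bounds. They use Bronshtein's theorem [4] (see also [5]): for $m\ge2$ and $0<\varepsilon\le1$, the nonempty compact convex subsets of $[-1,1]^m$ have an $\varepsilon$-net for $d_H$ with at most $\exp(c(m)\varepsilon^{-(m-1)/2})$ elements. The next standard lemma turns nets into brackets.

**Lemma 5.1.** *If $A,A'$ are nonempty compact convex sets and $d_H(A,A')\le\varepsilon$, then $A^{-\varepsilon}\subseteq A'\subseteq A^\varepsilon$. Moreover, $\mu_Q(A^\varepsilon\setminus A^{-\varepsilon})\le c\varepsilon$.*

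**Proof.** The inclusions hold because $|\varrho_A-\varrho_{A'}|\le\varepsilon$. The function $\varrho_A$ is convex, and its gradient has length $1$ almost everywhere. The set $Q\cap\{\varrho_A=s\}$ lies in the boundary of the convex set $Q\cap A^s$, so its area is at most that of $\partial Q$. The coarea formula gives the estimate. □

**Proof of Theorem 3.1(a).** It suffices to cover the traces on $Q$ by $\exp(c\varepsilon^{-d/2})$ brackets of size $c\varepsilon$. Indeed, we may then intersect the lower sets with $Q$ and add $\mathbb R^q\setminus Q$ to the upper sets. For $d=q-1$, apply Bronshtein's theorem with $m=q$ and Lemma 5.1.

Let $d=q-2$. The empty trace needs one bracket. Suppose $C=y+rK$ meets $Q$, and let $C_0$ be the convex hull of $C\cap\partial Q$. We show that either $C\cap Q$ is nearly determined by the facets of $Q$, or it belongs to a small family.

*Case 1: every point of $C\cap Q$ is within $\varepsilon$ of $C_0$.* The set $C_0$ is the convex hull of the intersections of $C$ with the $2q$ facets of $Q$. Replace each nonempty intersection by a member of Bronshtein's net with $m=q-1$. This moves the convex hull by at most $\varepsilon$. Hence $C\cap Q$ is within Hausdorff distance $2\varepsilon$ of one of $\exp(c\varepsilon^{-(q-2)/2})$ fixed convex sets, and Lemma 5.1 supplies the brackets.

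*Case 2: some $x\in C\cap Q$ has distance more than $\varepsilon$ from $C_0$.* This includes the case $C_0=\emptyset$. Fix, independently of $C$, an $\varepsilon/(2\sqrt q)$-net of the unit sphere with at most $c\varepsilon^{1-q}$ points. For each $e$ in the net, fix a point $\xi_e\in K$ maximizing $e\cdot\xi$ over $\xi\in K$.

By separation, some unit vector $e'$ satisfies $e'\cdot(x-z)>\varepsilon$ for all $z\in C_0$. Since $Q$ has diameter $2\sqrt q$, some $e$ in the net satisfies

$$e\cdot z<e\cdot x\qquad\text{for all }z\in C\cap\partial Q.$$

The point $p:=y+r\xi_e$ maximizes $e\cdot z$ over $z\in C$. The segment from $x$ to $p$ lies in $C$, and $e\cdot z\ge e\cdot x$ along it. It therefore misses $\partial Q$, and so $p\in Q$. Consequently,

$$C\cap Q=(p+A_r)\cap Q,\qquad A_r:=r(K-\xi_e)\cap2Q.$$

For fixed $e$, the sets $A_r$ increase with $r$, because $0\in K-\xi_e$. Group the values $r\ge0$ according to $\lfloor\lambda_q(A_r)/\varepsilon\rfloor$. There are at most $c/\varepsilon$ groups. For a given group, let $A_-$ be the intersection of its sets $A_r$, and let $A_+$ be the closure of their union. These are nonempty compact convex sets, and $\lambda_q(A_+\setminus A_-)\le\varepsilon$.

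Choose $p'$ with $|p-p'|\le\varepsilon$ from a fixed net of $Q$ with at most $c\varepsilon^{-q}$ points. By Lemma 5.1,

$$Q\cap(p'+A_-)^{-\varepsilon}\subseteq C\cap Q\subseteq Q\cap(p'+A_+)^\varepsilon,$$

and this bracket has size at most $c\varepsilon$. It depends only on $e$, the group, and $p'$. Thus Case 2 needs at most $c\varepsilon^{-2q}$ brackets. □

**Proposition 5.1.** *Let $\mu$ be regular and $0<\delta\le1$. Then $H(\mathscr F_d(K),\mu,\delta)\le c\delta^{-d\theta/2}$. For $R\ge1$, the class $\{y+rK:y\in\mathbb R^q,\ 0\le r\le R\}$ has entropy at most $c\log(2R/\delta)$, where this last constant may depend on $K$.*

**Proof.** Let $\ell=L(\delta/2)^{-\beta}$. By (2.1), dilation by $\ell$ turns a bracket of $\mu_Q$-size $\varepsilon$ into one of $\mu$-size at most

$$\delta/2+(M(2\ell)^q\varepsilon)^\gamma.$$

This is at most $\delta$ for $\varepsilon=c\delta^\theta$ with $c$ small. Since $\mathscr F_d(K)$ is invariant under dilations, the first assertion follows from (3.1).

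For the second, it suffices to cover the sets $y+rK$ with $r\le R/\ell\le R/L$ by brackets of $\mu_Q$-size $\varepsilon$. Those that meet $Q$ have $|y|\le cR$. Rounding $(y,r)$ to a grid and using Lemma 5.1 gives $(cR/\varepsilon)^{q+1}$ brackets. □

The next lemma is a form of the chaining estimate in [7, Lemma 1]. Let $\mu_n$ be the empirical measure of $n$ independent points with distribution $\mu$.

**Lemma 5.2.** *Let $\mathscr F$ be a class of Borel sets, and let $1\le H_1\le H_2\le\cdots$ satisfy $H_j\ge H(\mathscr F,\mu,2^{-j})$. There is a random variable $Z\ge\sup_{A\in\mathscr F}|\mu_n(A)-\mu(A)|$ such that, with an absolute constant $c$,*

$$\mathbb EZ\le c\sum_{j\ge1}\min\big\{2^{-j},(2^{-j}H_j/n)^{1/2}\big\}. \tag{5.1}$$

*In particular, if $H_j=\Lambda2^{j\alpha}$ with $\Lambda\ge1$ and $\alpha>1$, then*

$$\mathbb EZ\le c(\alpha)(\Lambda/n)^{1/(1+\alpha)}. \tag{5.2}$$

**Proof.** Let $J$ be the largest $j$ with $H_j\le n2^{-j}$, or $0$ if there is none. For $A\in\mathscr F$, choose a bracket $(A_j^-,A_j^+)$ covering $A$ from a minimal family of brackets of size at most $2^{-j}$. Put $(A_0^-,A_0^+)=(\emptyset,\mathbb R^q)$. With $\nu=\mu_n-\mu$, we have $\nu(A_0^\pm)=0$ and

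$$\nu(A_J^-)-2^{-J}\le\nu(A)\le\nu(A_J^+)+2^{-J}.$$

There are at most $2e^{2H_j}$ functions of the form $\chi_{A_j^\pm}-\chi_{A_{j-1}^\pm}$. Each is bounded by $1$ and has second moment at most $3\cdot2^{-j}$. By the maximal form of Bernstein's inequality [14, Lemmas 2.2.9 and 2.2.10], the expected maximum of the absolute values of their $\nu$-integrals is at most

$$c\big((2^{-j}H_j/n)^{1/2}+H_j/n\big).$$

For $j\le J$ this is at most a constant times the $j$th term of (5.1). The term with $j=J+1$ equals $2^{-J-1}$. Hence we may take for $Z$ the sum of $2^{-J}$ and these $J$ maxima.

In (5.2), the terms decay geometrically on both sides of $2^j=(n/\Lambda)^{1/(1+\alpha)}$. □

**Proof of Theorem 3.2(a).** By Proposition 5.1 we may take $H_j=c2^{jd\theta/2}$. Summing (5.1) gives the three cases, and some sample has $Z\le\mathbb EZ$. □

**Proof of Theorem 3.3(a).** By (2.1), $\mu$ has a density $h$. For $j\ge1$ put $h_j=2M\,2^{j(1/\gamma-1)}$. The set $A=\{h>h_j\}$ satisfies $\mu(A)^{1/\gamma}\le M\mu(A)/h_j$, which forces $\mu(A)\le2^{-j}$. Let

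$$\Omega_0=\emptyset,\qquad\Omega_j=\{h\le h_j\}\cap L2^{j\beta}Q.$$

These sets increase, and $\mu(\mathbb R^q\setminus\Omega_j)\le2^{1-j}$. The restriction $\mu^{(j)}$ of $\mu$ to $\Omega_j\setminus\Omega_{j-1}$ thus has mass $m_j\le2^{2-j}$.

If $m_j>0$, then $\mu^{(j)}/m_j$ has density at most $h_j/m_j$ and is supported in $L2^{j\beta}Q$. Dilating the brackets in (3.1) gives

$$H(\mathscr F_d(K),\mu^{(j)}/m_j,\delta)\le c\big(2^{j(\theta-1)}/(m_j\delta)\big)^{d/2}.$$

Put $\kappa=(d\theta-d-2)/2\ne0$. By (5.2) with $\alpha=d/2$, for each $n_j\ge1$ there are $n_j$ nodes which, with weights $m_j/n_j$, integrate the class against $\mu^{(j)}$ with error at most

$$c\big(m_j2^{j(\theta-1)d/2}/n_j\big)^{2/(d+2)}\le c\,(2^{j\kappa}/n_j)^{2/(d+2)}.$$

Let $\eta=n^{-2/\max(d+2,d\theta)}$, and choose $J$ with $\eta/2<2^{-J}\le\eta$. For $1\le j\le J$ set

$$n_j=\Big\lfloor n\,2^{j\kappa/2}\Big/\sum_{i=1}^J2^{i\kappa/2}\Big\rfloor.$$

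Before rounding, these numbers are at least $cn2^{-J|\kappa|/2}\ge c\sqrt n$. For large $n$, rounding therefore costs at most a factor $2$. The combined rule has at most $n$ nodes. Summing a geometric series bounds its error by

$$2^{1-J}+c\big(\max(1,2^{J\kappa})/n\big)^{2/(d+2)}\le c\eta.\qquad\square$$

**Proof of Theorem 4.1.** Take the $y_j$ independently with distribution $\mu$. By Fubini's theorem, the error at $x$ is at most

$$\int|\mu_n(B(x,r))-\mu(B(x,r))|\,d|\sigma|(r). \tag{5.3}$$

For $a=0$, apply Proposition 5.1 and (5.2) to the class of all balls.

Let $a>0$ and $\mathbb D:=\{1,2,4,8,\dots\}$. For $k\in\mathbb D$, let $Z_k$ be the variable of Lemma 5.2 for the balls of radius at most $e^k$. By Proposition 5.1 we may use $H_j=c\min(2^{j\alpha},k+j)$. Splitting the sum (5.1) at $2^j=k^{1/\alpha}$, and also using (5.2), we obtain

$$\mathbb EZ_k\le c\min\big\{k^{a^*}n^{-1/2},\ n^{-1/(1+\alpha)}\big\},\qquad a^*:=\frac{\alpha-1}{2\alpha}.$$

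Divide the radii into $[0,e]$ and the intervals $(e^{k/2},e^k]$, $k\in\mathbb D$, $k\ge2$. By (4.1), the quantity (5.3) is at most $2^a\sum_{k\in\mathbb D}k^{-a}Z_k$ for all $x$ and all $\phi\in\Phi_a$.

If $a>a^*$, this sum has expectation at most $cn^{-1/2}$. Otherwise split it at $k=n^{\alpha/(1+\alpha)}$, where the two bounds for $\mathbb EZ_k$ agree. The expectation is then at most $cn^{-1/2}\log n$ if $a=a^*$, and at most $cn^{-(1+a\alpha)/(1+\alpha)}=cn^{-\rho}$ if $a<a^*$. Finally, $a-a^*$ and $\rho-1/2$ have the same sign. □

We turn to the lower bounds. The idea of storing many convex sets in parallel slices of a paraboloid is that of Naszódi and Taschuk [11, Example 4]; compare Grzaślewicz's universal convex set [6]. We need a version in which the slices have thickness and the curvature across them is controlled. The counting of small caps that follows goes back to Schmidt [12].

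Write the points of $\mathbb R^q$ as $(v,t,z)$ if $d=q-2$, and as $(v,z)$ if $d=q-1$. Here $v\in\mathbb R^d$ and $t,z\in\mathbb R$. Let

$$g_0(v):=\sqrt{q^2+|v|^2}-q.$$

The Hessian of $g_0$ is positive definite, with norm at most $1/q$. Also $0\le g_0\le1/2$ on $[-1,1]^d$.

Fix a smooth function $\omega$, compactly supported in $(0,1)^d$, with $0\le\omega\le1$ and $c_\omega:=\int\omega>0$. We take it so small that the norm of its Hessian is at most the least eigenvalue of the Hessian of $g_0$ on $[-1,1]^d$. For integers $N\ge1$, $p\in I_N:=\{0,\dots,N-1\}^d$ and $S\subseteq I_N$, put

$$\omega_{N,p}(v):=N^{-2}\omega(N|v_1|-p_1,\dots,N|v_d|-p_d),\qquad g_{N,S}:=g_0+\sum_{p\in S}\omega_{N,p}.$$

For fixed $N$, the functions $\omega_{N,p}$ have disjoint supports. Each $g=g_{N,S}$ is smooth, convex and even in every variable, and

$$\max(0,|v|-q)\le g(v)\le\min(|v|,|v|^2). \tag{5.4}$$

The lower bound follows from $g\ge g_0$. The quadratic upper bound follows from the bound on the Hessian, since $g$ and its gradient vanish at $0$. The linear one follows from $g(v)\le g(sv)/s=g_0(sv)/s$ for large $s$.

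List the functions $g_{N,S}$ as $g_1,g_2,\dots$ in order of increasing $N$. Those with a given $N$ have indices at most $2^{N^d+1}$. Let $E(g):=\{z\ge g(v)\}\subset\mathbb R^q$.

**Proposition 5.2.** *There is an absolute body $K_d$ such that each $E(g_i)$, $i\ge1$, is the limit of a sequence in $\mathscr F_d(K_d)$, in the sense that the characteristic functions converge at every point.*

**Proof.** *Ellipsoids.* Let $d=q-1$ and $s_k=4^{-k^2}$. Let $(i_k)$ contain every positive integer infinitely often. Define

$$F(v)=\sum_{k\ge1}s_k^{3/2}g_{i_k}(v/s_k),\qquad K_{q-1}=\{|z|+F(v)\le1\}.$$

By (5.4), the series converges and $K_{q-1}$ is an absolute body. Put $F_k(v)=s_k^{-3/2}F(s_kv)$. Using the quadratic bound in (5.4) for the terms $l<k$, and the linear bound for $l>k$, we get

$$0\le F_k(v)-g_{i_k}(v)\le(|v|+|v|^2)\sum_{l\ne k}2^{-|k^2-l^2|}\le4\cdot2^{-k}(|v|+|v|^2).$$

The ellipsoid with center $(0,s_k^{-3/2}-1/k)$ and radii $(s_k^{-1},\dots,s_k^{-1},s_k^{-3/2})$ is

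$$\{F_k(v)\le z+1/k\le2s_k^{-3/2}-F_k(v)\}.$$

As $k\to\infty$ with $i_k=i$, these sets converge to $E(g_i)$ at every point. The shift by $1/k$ takes care of the boundary points.

*Balls.* Let $d=q-2$. For $k\ge1$, divide $T_k:=[2^{-k},2^{1-k}]$ into $2^k$ equal closed intervals, called *blocks*. Divide each block into $2^k$ *cells* of length $8^{-k}$, labelled $1,\dots,2^k$. Put $R_k:=2^{7k}R_0$, where $R_0\ge1$ will be chosen presently.

Let $\psi$ be smooth, with $0\le\psi\le1$, equal to $1$ on $[-1/4,1/4]$, and supported in $(-1/2,1/2)$. If $\tau$ lies in a cell of $T_k$ with midpoint $\tau_0$ and label $i$, define

$$G(v,\tau):=|v|+\psi\big(8^k(\tau-\tau_0)\big)\big(R_k^{-1}g_i(R_kv)-|v|\big).$$

Set $G(v,\tau)=|v|$ for the other $\tau\ge0$, and extend $G$ evenly in $\tau$. For fixed $\tau$, it is a convex combination of convex functions of $v$.

By (5.4), the last factor in the definition lies in $[-q/R_k,0]$. We can therefore choose $R_0=R_0(q)$ so that

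$$\big|\partial_\tau^m(G(v,\tau)-|v|)\big|\le\tfrac14\,2^{(3m-7)k},\qquad\tau\in T_k,\quad m=0,1,2. \tag{5.5}$$

In particular, $G(v,\cdot)$ is $C^2$ on $\mathbb R$, including at $0$. Define

$$F(v,t):=\max_{\tau\in\mathbb R}\big(t\tau-\tau^2/2+G(v,\tau)\big),\qquad K_{q-2}:=\{|z|+F(v,t)\le1\}.$$

The function $F$ is convex and even in every variable, and

$$|v|+t^2/2-1\le F(v,t)\le|v|+t^2/2.$$

Hence $K_{q-2}$ is an absolute body, and its norm is at most the $\ell^1$ norm.

For fixed $v$, the function $F(v,\cdot)$ is the Legendre transform of $\tau^2/2-G(v,\tau)$, whose second derivative lies in $[1/2,2]$. It is therefore $C^2$, and

$$\tfrac12\le\partial_t^2F\le2,\qquad\partial_tF(v,t)=\tau\iff t=\tau-\partial_\tau G(v,\tau). \tag{5.6}$$

Suppose $t$ is within $8^{-k}/4$ of the midpoint of a cell of $T_k$ with label $i$. Then $\partial_\tau G(v,t)=0$, so the maximum is attained at $\tau=t$, and

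$$F(v,t)=t^2/2+R_k^{-1}g_i(R_kv). \tag{5.7}$$

For $\tau\in T_k$ and $b\in\mathbb R$, consider the center

$$x_k(\tau,b):=\big(0,\ R_k\tau,\ R_k(1-\tau^2/2)+b\big).$$

A point $y=(v,t,z)$ belongs to $B(x_k(\tau,b),r)$, $r>0$, exactly when both numbers

$$P_\pm(\tau):=rF\Big(\frac vr,\frac{R_k\tau-t}r\Big)-r\pm\big(R_k(1-\tau^2/2)+b-z\big) \tag{5.8}$$

are nonpositive. It lies on the boundary exactly when the larger one is zero.

Call $y$ *near* if $|t|\le8^{-k}R_k/4$, and *far* otherwise. Suppose $y$ is near, $r=R_k$, and $\tau$ is the midpoint of a cell of $T_k$ with label $i$. Then (5.7) gives

$$P_+(\tau)=b+g_i(v)-\zeta(\tau),\qquad P_-(\tau)\le P_+(\tau)-R_k+2(z-b), \tag{5.9}$$

where

$$\zeta(\tau):=z+\tau t-t^2/(2R_k).$$

Now fix $i$ and $y$. Take $b=-1/k$ and such a midpoint $\tau$, and let $k\to\infty$. Eventually $y$ is near and $P_-<0$, while $P_+=g_i(v)-z-1/k+O(2^{-k})$. Thus the balls converge to $E(g_i)$ at $y$. □

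For $S\subseteq I_N$ and $b\in\mathbb R$, put

$$V(N,S,b):=\{b+g_0(v)\le z<b+g_{N,S}(v)\}.$$

This is the disjoint union of the *caps* $V(N,\{p\},b)$, $p\in S$. Caps whose values of $b$ differ by at least $N^{-2}$ are also disjoint. For $N\ge2$ and $-1\le b\le0$,

$$\mu_Q(V(N,S,b))=\tfrac12c_\omega|S|N^{-d-2}. \tag{5.10}$$

The set $V(N,S,b)$ is a translate of $E(g_{N,\emptyset})\setminus E(g_{N,S})$. Our classes are invariant under translations and dilations. Proposition 5.2 and dominated convergence therefore give the following fact, for any probability measure.

$(*)$ *If a rule with arbitrary nodes and weights has error at most $\eta$ on $\mathscr F_d(K_d)$, then it has error at most $2\eta$ on every translated and dilated copy of $V(N,S,b)$.*

**Proof of Theorem 3.1(b).** For large $N$, the Varshamov–Gilbert bound gives $\exp(cN^d)$ subsets of $I_N$, any two of which differ in at least $N^d/4$ elements. By (5.10), the corresponding sets $E(g_{N,S})$ are $cN^{-2}$ apart in $L^1(\mu_Q)$. So are sufficiently close approximations to them from $\mathscr F_d(K_d)$. A bracket of smaller size covers at most one of these. Take $N$ to be a small multiple of $\delta^{-1/2}$. □

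**Proof of Theorem 3.2(b).** For $j\ge1$ let $b_j=-2^{1-j}$ and

$$\Sigma_j:=Q\cap\{b_j\le z-g_0(v)<b_j+2^{-j\theta}\}.$$

These sets are disjoint because $\theta\ge1$, and $\lambda_q(\Sigma_j)=2^{q-1-j\theta}$. Let $\pi_j(x)=2^{j\beta}(x+(0,\dots,0,D))$. If $\beta=0$, take $D=0$. If $\beta>0$, take $D$ so large that the slabs $\pi_j(\{|z|\le1\})$ are disjoint. Let $\mu^*$ spread the mass $2^{-j}$ uniformly over $\pi_j(\Sigma_j)$, for each $j$.

The mass outside $(D+1)2^{j\beta}Q$ is at most $2^{-j}$, which gives the decay condition. The pieces are disjoint, and the density on the $j$th piece is $2^{1-q}2^{j(1/\gamma-1)}$. Hence, for every $J\ge0$,

$$\mu^*(A)\le2^{J(1/\gamma-1)}\lambda_q(A)+2^{-J}.$$

Choosing $2^{-J}$ comparable to $\lambda_q(A)^\gamma$ when $0<\lambda_q(A)\le1$ gives the continuity condition.

If $b_j\le b\le b_j+2^{-j\theta}-N^{-2}$, the image under $\pi_j$ of a cap $V(N,\{p\},b)$ meets only the $j$th piece. Its $\mu^*$-measure is

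$$u=c_\omega2^{j(\theta-1)}N^{-d-2}. \tag{5.11}$$

Take $b=b_j$ and $N=\lceil2^{j\theta/2}\rceil$, so that $u$ is comparable to $2^{-j(1+d\theta/2)}$. Let $j$ be the least index with $u\le1/(2n)$. Then $2^{-j}\ge cn^{-2/(2+d\theta)}$.

An equal weight rule assigns a multiple of $1/n$ to each of the $N^d$ images of caps, and so errs by at least $u$ on each. At least half of these errors have the same sign. On the union of the corresponding images, the error is at least $N^du/2\ge c2^{-j}$. Now apply $(*)$. □

**Proof of Theorem 3.3(b) and (c).** Suppose we have $m$ values of $b$, spaced at least $N^{-2}$ apart, and $mN^d\ge2n$. Given any $n$ points, at least half of the $mN^d$ caps contain none of them. Therefore:

$(**)$ *For one of these values of $b$ and some $S$ with $|S|\ge N^d/2$, the set $V(N,S,b)$ contains none of the points.*

A rule assigns the value $0$ to a set without nodes, whatever its weights.

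For $\mu_Q$, take $N=\lceil(2n)^{1/(d+2)}\rceil$ and $m=N^2$ values of $b$ in $[-1,0)$. By (5.10) and $(*)$, the error is at least $cN^{-2}$.

For $\mu^*$, apply $(**)$ to the preimages of the nodes under $\pi_j$, using $m=\lfloor2^{-j\theta}N^2\rfloor$ values of $b$ for which (5.11) holds. Whenever $mN^d\ge2n$, the error is at least $c2^{j(\theta-1)}N^{-2}$. Taking $j=1$ and $N$ of order $n^{1/(d+2)}$ gives $cn^{-2/(d+2)}$. Taking $N=\lceil2^{j\theta/2}\rceil$, with $j$ least such that $N^d\ge2n$, gives $cn^{-2/(d\theta)}$. This proves (b).

For (c), let $v$ be uniform on $[-1,1]^d$. Let $\mu$ be the distribution of $(v,0,g_0(v))$, or of $(v,g_0(v))$ if $d=q-1$. Each cap with $b=0$ has measure $N^{-d}\lambda_d(\{\omega>0\})$. By $(**)$ with $m=1$, and $(*)$, the error is at least $\lambda_d(\{\omega>0\})/4$ for every $n$. □

The next proof cannot use a passage to the limit, since the radii are fixed by $\phi$ and the centers of the network may be anywhere. This is the purpose of the blocks and of the curvature bound (5.6).

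**Proof of Theorem 4.2.** Here $d=q-2$. Define

$$\phi:=c_0\sum_{l\in\mathbb D}l^{-a}\chi_{[0,R_l]}.$$

Since $\log(e+R_l)\le cl$, we have $\phi\in\Phi_a$ for a small $c_0=c_0(q,a)>0$. The target function is

$$f(x):=f_{\phi,\mu_Q}(x)=c_0\sum_{l\in\mathbb D}l^{-a}\mu_Q(B(x,R_l)).$$

It suffices to treat large $n$. Given $y_1,\dots,y_n$, we shall find two points at which every neuron takes the same value, but $f$ does not.

Let $N$ be the least even integer with $N^q\ge4n$, and let $k$ be the least element of $\mathbb D$ exceeding $N^d$. Every block of $T_k$ then has a cell for each function $g_{N,S}$. We use the values $b=-mN^{-2}$, $1\le m\le N^2/2$. For each such $b$ and each center $y=(v,t,z)$ of the network, we mark some points $\tau\in T_k$, as follows.

(i) *Mark $\tau$ if $\|x_k(\tau,b)-y\|=R_l$ for some $l\ge1$, $l\ne k$.* Such a $\tau$ is a zero of $P_+$ or $P_-$ with $r=R_l$. By (5.8),

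$$P_\pm''=R_k\big((R_k/r)\,\partial_t^2F\mp1\big).$$

The ratio $R_k/R_l$ is at least $128$ or at most $1/128$. By (5.6), neither second derivative vanishes. Each $l$ therefore gives at most four marks. Moreover, $\|x_k(\tau,b)-y\|$ varies by at most $R_k$ on $T_k$, because the norm is at most the $\ell^1$ norm. Thus at most one $l>k$ occurs, and there are at most $4k$ marks.

(ii) *Mark the zeros of $P_-$ for $r=R_k$.* There are at most two, since $P_-''>0$.

(iii) *If $y$ is far, mark the zeros of $P_+$ for $r=R_k$.* Here

$$P_+'(\tau)=R_k\big(\partial_tF(v/R_k,\tau-t/R_k)-\tau\big).$$

By (5.6), this vanishes only if $t/R_k=\partial_\tau G(v/R_k,\tau)$. That is impossible on $T_k$, by (5.5) and $|t|/R_k>8^{-k}/4$. So there is at most one mark.

(iv) *If $y$ is near and $t\ne0$, mark $\tau$ if $\zeta(\tau)=b+g_{N,S}(v)$ for some $S$.* As $S$ varies, $g_{N,S}(v)$ takes at most two values. So there are at most two marks.

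Altogether there are at most $(4k+4)nN^2$ marks, and each lies in at most two blocks. There are $2^k$ blocks, while $N\le k$ and $n\le k^q$. For large $n$, some block is therefore unmarked. Fix a point $\tau^*$ in it.

Apply $(**)$ to the points $(v,t,\zeta(\tau^*))$ associated with the near centers. This is possible because there are $N^q/2\ge2n$ caps. We obtain $b$ and $S$, with $|S|\ge N^d/2$, such that $V(N,S,b)$ contains none of these points. Let $\tau$ and $\tau'$ be the midpoints of the cells of our block that carry $g_{N,\emptyset}$ and $g_{N,S}$, respectively. Put $x=x_k(\tau,b)$ and $x'=x_k(\tau',b)$.

We claim that for every center $y$ and every $l\ge1$,

$$y\in B(x,R_l)\iff y\in B(x',R_l). \tag{5.12}$$

For $l\ne k$ this follows from (i) and continuity. Let $l=k$. By (ii), $P_-$ has constant sign on the block. By (iii), so does $P_+$ if $y$ is far.

If $y$ is near, both $\zeta-b-g_0(v)$ and $\zeta-b-g_{N,S}(v)$ have constant sign on the block. This follows from (iv) if $t\ne0$, and is trivial if $t=0$. By (5.9) and the choice of $b$ and $S$,

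$$P_+(\tau)\le0\iff\zeta(\tau^*)\ge b+g_0(v)\iff\zeta(\tau^*)\ge b+g_{N,S}(v)\iff P_+(\tau')\le0.$$

This proves (5.12). Hence the network has the same value at $x$ and $x'$.

It remains to compare $f(x)$ and $f(x')$. By (5.9) with $y=0$ and $b=0$, both $x_k(\tau,0)$ and $x_k(\tau',0)$ have norm $R_k$. The distances from $x$ and $x'$ to the points of $Q$ are thus within $q+1$ of $R_k$. For large $n$, the balls with $l<k$ therefore miss $Q$, and those with $l>k$ contain it.

For $l=k$ and large $n$, every point of $Q$ is near and has $P_-<0$. By (5.9), the traces of the two balls on $Q$ are given by

$$z\ge b+g_0(v)-\tau t+\frac{t^2}{2R_k}\qquad\text{and}\qquad z\ge b+g_{N,S}(v)-\tau't+\frac{t^2}{2R_k}.$$

Both right sides lie in $[-1,1]$, and the terms linear in $t$ integrate to zero. So (5.10) gives

$$f(x)-f(x')=c_0k^{-a}\mu_Q(V(N,S,b))\ge cN^{-ad-2}\ge c\,n^{-a-2(1-a)/q}.$$

At one of the two points, the network errs by at least half of this amount. □

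**Proof of Theorem 4.3.** The case $q=1$ is Donsker's theorem. For $q=2$ and $q=3$, the entropy of the balls is at most $c\delta^{-1/2}$. This follows from Bronshtein's theorem with Lemma 5.1, and from Theorem 3.1(a), respectively. A class of sets with

$$\int_0^1H(\mathscr F,\mu,\varepsilon^2)^{1/2}\,d\varepsilon<\infty$$

is $\mu$-Donsker [14, Theorem 2.5.6]. This settles $q\le3$.

Let $q\ge4$, and use the norm with unit ball $K_{q-2}$. Given any sample of size $n$, apply $(**)$ with $N=\lceil(2n)^{1/q}\rceil$ and $N^2$ values of $b$ in $[-1,0)$. By Proposition 5.2 and (5.10), there are balls $A,A'$ containing the same sample points, with

$$\mu_Q(A\,\triangle\,A')\le N^{-2},\qquad\mu_Q(A)-\mu_Q(A')\ge cN^{-2}\ge cn^{-1/2}.$$

The process $\sqrt n(\mu_n-\mu_Q)$ thus always has an increment of size at least $c$ between two balls whose distance in $L^2(\mu_Q)$ tends to zero. This contradicts the asymptotic equicontinuity of a Donsker class [14, Section 2.1.2]. □
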